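\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{B\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sign}{sign}
\renewcommand{\hat}{\widehat}

\title{Selecting Mediators by Their Indirect Effects in Interaction Models:\\ Model-X FDR Control and Lower Bounds for Gaussian Mediators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
High-dimensional mediator selection usually tests whether a variable is associated with both the exposure and the outcome. When mediators interact, these two associations determine neither the presence nor the sign of its natural indirect effect. That effect also depends on the unobservable joint law of the mediators under the two exposure levels. We study false discovery rate (FDR) control for the indirect effects themselves.

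We assume a randomized binary exposure, no mediator--outcome confounding, a known law for the unexposed mediators, a fourth-moment bound on the outcome, and a multilinear outcome regression with interactions of order at most $k$. The effect of the exposure on each mediator may vary across subjects, with standard deviation at most $\kappa$. We give a step-up procedure that controls the FDR, sign errors included, in finite samples.

Suppose further that the $p$ mediators are independent Gaussians and the truth is linear, with bounded paths and $s\le p/2$ indirect effects of size $\vartheta$. For fixed $k$, the procedure finds them once $n\gtrsim n^*+\vartheta^{-2}\log p$, where $n^*=\kappa^2\vartheta^{-2}(p^{k-1}/s)^{1/2}$. If the signal is weak ($\sqrt s\,\vartheta\log n\ll\kappa$) and $\log n\ll p$, the term $n^*$ is necessary. For $n\ll n^*$, no procedure with FDR at most $q$ makes a discovery with probability above $2q+o(1)$, even if both paths are known exactly. Under the same conditions, testing a single mediator requires $n\gtrsim\sqrt s\,n^*$. When a Hessian bound replaces the bound on the order, we give linear models in which selection needs polynomially many subjects and a single test needs more than $\exp(p^{1/3}/2)$.

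\medskip
\noindent\textbf{Keywords}: FDR; high-dimensional mediators; interactions; minimax lower bound; natural indirect effect; partial identification
\end{abstract}

\section{Introduction}

Imaging and omics studies measure hundreds or thousands of variables that might transmit the effect of an exposure to an outcome. The investigator wants a list of the variables that do transmit it, the direction of each effect, and a guarantee that most of the list is right.

Our starting point is the work of Wang et al.\ (2025), who searched 555 MRI measures for mediators of sex differences in dementia progression. They argued that such measures interact, and they built a knockoff filter that allows a nonlinear outcome model. The filter tests the union of two independence hypotheses, one for the exposure--mediator path (path-a) and one for the mediator--outcome path (path-b). For each selected variable they then report a natural indirect effect. Their FDR theorem concerns the union null. We ask what it takes to obtain an FDR guarantee for the indirect effects.

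In a linear model the two targets agree, because the indirect effect is the product of the path coefficients (Baron and Kenny, 1986). Much of the high-dimensional literature works with this product or with the union null (Zhang et al., 2016; Lahiry et al., 2026; Liu and Lin, 2026; Shi et al., 2026). With interactions, the effect through one mediator depends on the joint law of that mediator under exposure and the other mediators under no exposure. No subject reveals this \emph{cross-world coupling}. Existing approaches fix it by assumption (J\'erolon et al., 2018), or carry out a sensitivity analysis or derive bounds for a few mediators (Imai and Yamamoto, 2013; Daniel et al., 2015; Miles et al., 2017). Others turn to interventional effects (Vansteelandt and Daniel, 2017; Loh et al., 2020), which can be nonzero when no subject has an indirect effect (Miles, 2023).

High dimension adds a statistical difficulty to this identification problem. Even if the truth is linear, a valid procedure must exclude interactions strong enough to cancel or reverse the effects it reports. Among 555 measures, each one belongs to 554 two-way and 153{,}181 three-way interactions. Many of these can be individually undetectable and together decisive. To our knowledge, neither a finite-sample FDR procedure nor the required sample size is known for this problem.

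We address both questions. Our main contributions are the following.
\begin{enumerate}
\item Under a Model-X assumption and conditions (A1)--(A4) below, we give a procedure that controls the FDR for the signs of the indirect effects in finite samples. The mediators may be correlated, and their coupling is restricted only by a variance bound (Theorems \ref{thm:fdr} and \ref{thm:power}).
\item For independent Gaussian mediators, we show that weak indirect effects can be cancelled or reversed by interactions and couplings that the data cannot detect (Theorem \ref{thm:lower}). The coupling is generated by a flow that preserves the Gaussian law exactly.
\item For a linear truth with $s$ weak effects of size $\vartheta$, the two bounds match. At fixed interaction order $k$, selection requires a sample size of order $\kappa^2\vartheta^{-2}(p^{k-1}/s)^{1/2}$ whenever this dominates $\vartheta^{-2}\log p$. Testing one mediator then requires $\sqrt s$ times as many subjects, so the Benjamini--Hochberg (1995) procedure with valid $p$-values cannot be optimal as $s$ grows (Corollary \ref{cor:order}).
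\item Over multilinear regressions of unrestricted order with a bounded mean squared Hessian, this gap can be polynomial versus stretched exponential in $p$ (Corollary \ref{cor:smooth}).
\end{enumerate}

\section{Method}

\subsection{Model settings}\label{sec:setting}

The exposure $X\in\{0,1\}$ is randomized. Let $\M(0),\M(1)\in\R^p$ be the potential mediators and $Y(x,\m)$ the potential outcome. We observe $(\M(1),Y(1,\M(1)))$ for $n$ exposed subjects and $(\M(0),Y(0,\M(0)))$ for $2n$ unexposed subjects, all sampled independently from one population. The natural indirect effect through mediator $j$ is
\begin{equation}
\theta_j=\E\big[Y\big(0,M_j(1),\M_{-j}(0)\big)-Y\big(0,\M(0)\big)\big].
\end{equation}
This is the estimand of Imai and Yamamoto (2013), and the quantity $\mathrm{NIE}_j$ of Wang et al.\ (2025). With $\mathcal H=\{j:\theta_j=0\}$, a selection $\hat S\subset[p]$ has
\begin{equation}
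\mathrm{FDR}(\hat S)=\E\left[\frac{|\hat S\cap\mathcal H|}{|\hat S|\vee1}\right].
\end{equation}

As in the Model-X framework (Cand\`es et al., 2018), the law $P_0$ of $\M(0)$ is known. Its coordinates have mean zero, variance one and finite moments of all orders. For functions, $\|\cdot\|_r$ and $\langle\cdot,\cdot\rangle$ refer to $P_0$. For vectors, $|\cdot|_r$ is the $\ell_r$ norm.

A function is \emph{multilinear} if it is a linear combination of the monomials $m_A=\prod_{j\in A}m_j$. Every function of binary mediators has this form. For $k\ge2$, let $\cF_k$ be the span of the $m_A$ with $|A|\le k$. Let $H,L\ge1$ be constants such that
\begin{equation}\label{eq:HL}
\|g\|_4^2\le H\|g\|_2^2,\qquad \sum_{j=1}^p\|\partial_jg\|_2^2\le L\|g\|_2^2\qquad\text{for all }g\in\cF_k .
\end{equation}
Such constants exist whenever no nonzero element of $\cF_k$ vanishes almost surely. For $P_0=N(0,\Sigma)$ one can take $H=3^k$ and $L=k/\lambda_{\min}(\Sigma)$ in every dimension (Appendix A).

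Fix $\kappa\in(0,2]$ and $\rho\ge0$. The class $\cM(k,\rho)$ consists of the models with $\M(0)\sim P_0$ that satisfy the following conditions.
\begin{itemize}
\item[(A1)] There is a multilinear $f$ such that $\E[Y(0,\M')\mid\M(0),\M(1)]=f(\M')$ for every $\M'=(M_1(x_1),\dots,M_p(x_p))$ with $x_1,\dots,x_p\in\{0,1\}$.
\item[(A2)] The $L^2(P_0)$ projection $f_k$ of $f$ on $\cF_k$ satisfies $\E\nabla(f-f_k)(\M(0))=0$ and $\sum_j\|\partial_j(f-f_k)\|_2^2\le\rho$.
\item[(A3)] $\E\,Y(0,\M(0))^4\le16$.
\item[(A4)] Each individual effect $D_j=M_j(1)-M_j(0)$ has variance at most $\kappa^2$.
\end{itemize}

Condition (A1) excludes mediator--outcome confounding. The main case of (A2) is $f\in\cF_k$ and $\rho=0$. For $k=2$ this is the two-way interaction regression considered by Wang et al.\ (2025), without covariates. Any known fourth-moment bound gives (A3) after rescaling. Condition (A4) with $\kappa=2$ holds automatically if the mediators have unit variance in both arms. The noise law is otherwise unrestricted, and so is the outcome regression in the exposed arm.

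\subsection{Preliminaries}

Define the path coefficients and an interaction seminorm by
\[
\alpha_j=\E D_j,\qquad \beta_j=\E\,\partial_jf(\M(0)),\qquad v_j(g)^2=\Var\big(\partial_jg(\M(0))\big).
\]
Since $f$ is affine in $m_j$, condition (A1) gives
\[
\theta_j=\E[D_j\,\partial_jf(\M(0))]=\alpha_j\beta_j+\Cov\big(D_j,\partial_jf(\M(0))\big).
\]
Decompositions of this kind are well known (see Glynn, 2012). By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:sens}
|\theta_j-\alpha_j\beta_j|\le\kappa\,v_j(f).
\end{equation}

The covariance term is not identified. For example, let $P_0=N(0,I_2)$ and $f=\beta_1m_1+vm_1m_2$. Let $\M(1)-\alpha$ be $\M(0)$ rotated clockwise through an angle $\omega$ with $|\omega|\le\kappa$. The law of the data does not depend on $\omega$, but $\theta_1=\alpha_1\beta_1+v\sin\omega$.

To use \eqref{eq:sens} for one mediator, we would need an upper confidence bound on $v_j(f)$. For FDR control it is enough to bound a sum of such squares over the selected set, since a small sum leaves room for only a few large terms. We estimate this sum by a $U$-statistic on held-out data, following the confidence balls of Robins and van der Vaart (2006). The benefit of asking for validity on average appears in Cai et al.\ (2014) for confidence bands, and Armstrong (2022) connects it to FDR control.

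\subsection{Mediator selection algorithm}\label{sec:alg}

Choose $\gamma,\delta>0$ with $\gamma+\delta=q<1$. Let $d=\sum_{i=1}^{k-1}\binom{p-1}{i}\le p^{k-1}$ be the number of interactions that involve a given mediator. Put
\[
G=16HL,\quad K=\lceil8\log(4p/\delta)\rceil,\quad \varepsilon=\sqrt{\frac{8GK}{n}},\quad
u_r=\frac{20G\sqrt{rd}}{\delta n},\quad t_r=\sqrt{\frac{4u_r+2\rho}{\gamma r}} .
\]
If $n<K$, select nothing. Otherwise divide the unexposed subjects into two folds of size $n$.

\begin{itemize}
\item Step 1: \textbf{Estimate path-a and path-b.} Let $b_j\in\cF_k$ satisfy $\langle b_j,g\rangle=\E\,\partial_jg(\M(0))$ for all $g\in\cF_k$. Estimate the mean of $M_j$ in the exposed arm by $\hat\alpha_j$, and the mean of $Yb_j(\M)$ in the first fold by $\hat\beta_j$. Each estimate is the median of $K$ block means, with blocks of size $\lfloor n/K\rfloor$. Set
\[
\ell_j=(|\hat\alpha_j|-\varepsilon)_+\,(|\hat\beta_j|-\varepsilon)_+ .
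\]

\item Step 2: \textbf{Subtract the visible interactions.} From the first fold, obtain by any method a fit $\hat f\in\cF_k$ with $\|\hat f\|_4\le2$. The choice $\hat f=0$ is allowed. Set $W_j=\ell_j/\kappa-v_j(\hat f)$.

\item Step 3: \textbf{Choose the cut-off.} Let $\hat r$ be the largest $r\ge1$ such that $\#\{j:W_j\ge t_r\}\ge r$. If there is none, select nothing. Otherwise let $S=\{j:W_j\ge t_{\hat r}\}$. Since $t_r$ decreases in $r$, we have $|S|=\hat r$.

\item Step 4: \textbf{Check the remaining interactions.} Diagonalize the following quadratic form on $\cF_k$, with orthonormal $\phi_h\in\cF_k$:
\[
\sum_{j\in S}v_j(g)^2=\sum_h\mu_h\langle g,\phi_h\rangle^2 .
\]
Let $\mathcal K_S(\m,\m')=\sum_h\mu_h\phi_h(\m)\phi_h(\m')$. On the second fold compute $R_i=Y_i-\hat f(\M_i)$ and
\[
\hat Q=\frac1{n(n-1)}\sum_{i\ne i'}R_iR_{i'}\,\mathcal K_S(\M_i,\M_{i'}).
\]
If $\hat Q\le u_{\hat r}$, report $\hat S=S$, with direction $\sign(\hat\alpha_j\hat\beta_j)$ for each $j\in S$. Otherwise select nothing.
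\end{itemize}

When $\rho=0$, Step 3 is a step-up rule whose critical values decay like $r^{-1/4}$.

\subsection{Theoretical results}

Call a reported $j$ an \emph{error} if $\theta_j\sign(\hat\alpha_j\hat\beta_j)\le0$. Every false discovery is an error. All proofs are in Appendix B.

\begin{theorem}[FDR control]\label{thm:fdr}
For every $n$, every $p\ge2$ and every model in $\cM(k,\rho)$, the algorithm makes at most $\gamma|\hat S|$ errors with probability at least $1-\delta$. In particular, $\mathrm{FDR}(\hat S)\le q$.
\end{theorem}

\begin{theorem}[Power]\label{thm:power}
Consider a model in $\cM(k,\rho)$ with $f\in\cF_k$, and let $n\ge K$. Let $S_0$ be a set of $s\ge1$ indices, each of which satisfies
\[
|\alpha_j|\wedge|\beta_j|\ge4\varepsilon,\qquad |\alpha_j\beta_j|\ge4\kappa\{v_j(f)+3t_s\}.
\]
Let $\eta\in[0,1/2]$. With probability at least
\[
1-\delta-\PP\Big\{\sum_jv_j(f-\hat f)^2>\eta u_s/2\Big\},
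\]
the set $\hat S$ misses at most $\eta s$ members of $S_0$ and contains no $j$ with $\alpha_j\beta_j=0$.
\end{theorem}

The algorithm does not use $s$ or the effect sizes. The rotation example shows that a term of order $\kappa v_j(f)$ is needed in general to identify the sign of $\theta_j$.

\begin{remark}[Other regression spaces]
Multilinearity enters these two proofs only through \eqref{eq:sens} and the fact that each form $v_j^2$ has rank at most $d$. Suppose instead that $f$ is $C^1$ and that $\M(0),\M(1)$ lie in a closed box. Suppose also that $P_0$ has a density on the box that varies by a factor of at most $b$ along each line parallel to an axis. Then $\theta_j-\alpha_j\beta_j$ is the mean of the integral of $\partial_jf-\beta_j$ from $M_j(0)$ to $M_j(1)$, with the other coordinates held at $\M_{-j}(0)$. Each of the two one-sided Hardy--Littlewood maximal operators has norm $2$ on $L^2(\R)$. Hence \eqref{eq:sens} holds if $8b\,\E D_j^2\le\kappa^2$. Both theorems then hold with $\cF_k$ replaced throughout by any finite-dimensional space of $C^1$ functions that satisfies \eqref{eq:HL}, where $d\ge1$ bounds the ranks.
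\end{remark}

We now turn to what no procedure can do. From here on, $P_0=N(0,I_p)$. A \emph{linear model} means
\begin{equation}\label{eq:lin}
\M(1)=\M(0)+\alpha,\qquad Y(x,\m)=\beta^\top\m+e,\qquad |\beta|_2\le1,
\end{equation}
with independent noise $e\sim N(0,1)$. It belongs to every $\cM(k,\rho)$ and has $\theta_j=\alpha_j\beta_j$. Let $d_0=\binom{\lceil p/2\rceil}{k-1}$.

\begin{theorem}[Undetectable changes in the indirect effects]\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $k\ge2$, $n\ge C$ and $2k^2\log n\le p$. Let $J\subset[p]$ with $1\le|J|\le p/2$, and let $\zeta\in\R^J$ satisfy $|\zeta|_2\le c\kappa/\log n$. For every linear model \eqref{eq:lin}, there is a finite family of models in $\cM(k,0)$ such that:
\begin{enumerate}
\item[(i)] every member has $\M(1)\sim N(\alpha,I_p)$, the same path coefficients $\alpha,\beta$, and
\[
\theta_j=\alpha_j\beta_j+\zeta_j\quad\text{for all }j\in J;
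\]
\item[(ii)] every member has $\E\|\nabla^2f(\M(0))\|_F^2\le Ck^2|\zeta|_2^2/\kappa^2$;
\item[(iii)] the average of the members' laws for the whole sample is within total variation distance
\[
\Delta=C\left(\frac{n\,|\zeta|_4^2}{\kappa^2\sqrt{d_0}}+\frac1n\right)^{1/2}
\]
of the law of the sample under the linear model.
\end{enumerate}
\end{theorem}

The choice $\zeta_j=-\alpha_j\beta_j$ removes the indirect effects in $J$, and $\zeta_j=-2\alpha_j\beta_j$ reverses them. The difficulty is therefore not confined to exact cancellations. Knowing $\alpha$, $\beta$ and the mediator law in both arms does not help, because the whole family shares them. Our total variation bound uses the standard second-moment method (Ingster et al., 2010), which also gives limits on honest confidence sets in regression (Nickl and van de Geer, 2013). The new ingredient is the coupling of Lemma \ref{lem:flow}.

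\section{Sample Size Comparisons}

\subsection{Setting 1: Interactions of bounded order}

\begin{corollary}\label{cor:order}
Fix $k\ge2$, $\gamma$ and $\delta$, with $q=\gamma+\delta<1/2$. Consider a linear model with $|\alpha|_\infty\le1$ in which $s$ indirect effects have absolute value $\vartheta>0$ and the others are zero, where $1\le s\le p/2$. Put
\[
n^*=\frac{\kappa^2}{\vartheta^2}\sqrt{\frac{p^{k-1}}{s}} .
\]
\begin{enumerate}
\item[(a)] There is a constant $C'=C'(k,\gamma,\delta)$ such that, if $n\ge C'(n^*+\vartheta^{-2}\log p)$, the algorithm with $\rho=0$ and $\hat f=0$ selects exactly the $s$ mediators with probability at least $1-\delta$.
\end{enumerate}
Now let $n,p\to\infty$ with $\log n=o(p)$ and $\sqrt s\,\vartheta\log n=o(\kappa)$.
\begin{enumerate}
\item[(b)] If $n=o(n^*)$, every procedure with FDR at most $q$ on $\cM(k,0)$ has $\PP(\hat S\ne\emptyset)\le2q+o(1)$ in the linear model.
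\item[(c)] If $n=o(\sqrt s\,n^*)$, every test of $\theta_j=0$ with level $q$ on $\cM(k,0)$ has power at most $q+o(1)$ in the linear model, uniformly in $j$.
\end{enumerate}
\end{corollary}

The Benjamini--Hochberg procedure selects only variables whose $p$-value is at most $q$. In the range of part (c) it therefore finds an expected fraction of at most $q+o(1)$ of the mediators, whichever valid $p$-values are used. The same bound holds for any method that controls the family-wise error rate at level $q$.

For example, take $k=2$, $\kappa=1$, $s=\lfloor p^{1/2}\rfloor$ and $\vartheta=p^{-1/2}$. Step 1 finds the variables with both paths from $O(p\log p)$ subjects. FDR control for their indirect effects needs order $p^{5/4}$ subjects. A test for any one of them needs at least order $p^{3/2}$.

\begin{remark}
Some weak-signal condition is necessary in (b). Every $f\in\cF_k$ allowed by (A3) has $\sum_jv_j(f)^2\le4k$. By \eqref{eq:sens}, at most $4k\kappa^2/\vartheta^2$ products of size $\vartheta$ can then have the wrong sign. This is a negligible fraction when $\sqrt s\,\vartheta\gg\kappa$. Our condition is within a logarithmic factor of that boundary.
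\end{remark}

\subsection{Setting 2: Interactions of unrestricted order}

Since $k$ in part (b) can be any fixed integer, no polynomial sample size suffices for such weak signals if validity is required for all multilinear $f$. A smoothness condition can replace the bound on the order. Let $\cM_{\rm sm}$ be the class of models that satisfy (A1), (A3), (A4) and $\E\|\nabla^2f(\M(0))\|_F^2\le1$.

\begin{corollary}\label{cor:smooth}
Fix $\alpha_0\in(0,1]$, $\kappa$, $\gamma$ and $\delta$. Let $s=\lfloor p/2\rfloor$. Consider the linear model with $\alpha_j=\alpha_0$ and $\beta_j=s^{-1/2}$ for $j\le s$, and all other coefficients zero.
\begin{enumerate}
\item[(a)] There are $k$ and $C'$, not depending on $p$, such that the algorithm with $\rho=1/k$ and $\hat f=0$ has FDR at most $q$ on $\cM_{\rm sm}$. For $n\ge C'p^k$ it selects exactly the $s$ mediators with probability at least $1-\delta$.
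\item[(b)] If $p\to\infty$ and $n\le\exp(p^{1/3}/2)$, every test of $\theta_j=0$ with level $q$ on $\cM_{\rm sm}$ has power at most $q+o(1)$ in this linear model, uniformly in $j$.
\end{enumerate}
\end{corollary}

\section{Discussions}

Allowing interactions has very different consequences for the two definitions of a mediator. Under Model-X, conditional independence can be tested with no assumption on the outcome. For weak indirect effects of independent Gaussian mediators, each additional order of interaction multiplies $n^*$ by $\sqrt p$, even when no interaction is present. The proof of Corollary \ref{cor:order}(b) also shows that any method that consistently recovers the linear model's mediators in that range has worst-case FDR tending to one for the indirect effects. This does not contradict guarantees stated for the union null.

The same results show that an FDR guarantee can be available long before any one mediator can be tested. Such a guarantee applies to the list as a whole, and it should not be read as a test of a particular member.

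Our results have several limits. The constants in the algorithm come from Chebyshev's inequality and are conservative. We have not calibrated them or studied the method numerically. We assume a randomized exposure and a known $P_0$. The lower bound is proved for independent Gaussian mediators, and it uses the freedom that our class leaves in the noise law and in the exposed-arm regression. An unknown $P_0$, observational designs, and the exact exponent in Corollary \ref{cor:smooth}(a) remain open.

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Armstrong, T. B. (2022). False discovery rate adjustments for average significance level controlling tests. arXiv:2209.13686.
\item Baron, R. M. and Kenny, D. A. (1986). The moderator--mediator variable distinction in social psychological research. \emph{J. Pers. Soc. Psychol.} 51, 1173--1182.
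\item Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate. \emph{J. R. Stat. Soc. B} 57, 289--300.
\item Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\item Cai, T. T., Low, M. and Ma, Z. (2014). Adaptive confidence bands for nonparametric regression functions. \emph{J. Am. Stat. Assoc.} 109, 1054--1070.
\item Cand\`es, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: `model-X' knockoffs for high dimensional controlled variable selection. \emph{J. R. Stat. Soc. B} 80, 551--577.
\item Daniel, R. M., De Stavola, B. L., Cousens, S. N. and Vansteelandt, S. (2015). Causal mediation analysis with multiple mediators. \emph{Biometrics} 71, 1--14.
\item Glynn, A. N. (2012). The product and difference fallacies for indirect effects. \emph{Am. J. Polit. Sci.} 56, 257--269.
\item Imai, K. and Yamamoto, T. (2013). Identification and sensitivity analysis for multiple causal mechanisms. \emph{Polit. Anal.} 21, 141--171.
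\item Ingster, Y. I., Tsybakov, A. B. and Verzelen, N. (2010). Detection boundary in sparse regression. \emph{Electron. J. Stat.} 4, 1476--1526.
\item Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.
\item J\'erolon, A., Baglietto, L., Birmel\'e, E., Perduca, V. and Alarcon, F. (2018). Causal mediation analysis in presence of multiple mediators uncausally related. arXiv:1809.08018.
\item Lahiry, S., Mukherjee, R. and Sur, P. (2026). Inference in high-dimensional linear mediation models. arXiv:2611.25864.
\item Liu, Y. and Lin, X. (2026). A nearly minimax optimal method for testing a large number of composite null hypotheses. arXiv:2612.05211.
\item Loh, W. W., Moerkerke, B., Loeys, T. and Vansteelandt, S. (2020). Non-linear mediation analysis with high-dimensional mediators whose causal structure is unknown. arXiv:2001.07147.
\item Miles, C. H. (2023). On the causal interpretation of randomised interventional indirect effects. \emph{J. R. Stat. Soc. B} 85, 1154--1172.
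\item Miles, C. H., Kanki, P., Meloni, S. and Tchetgen Tchetgen, E. J. (2017). On partial identification of the natural indirect effect. \emph{J. Causal Inference} 5(2).
\item Nickl, R. and van de Geer, S. (2013). Confidence sets in sparse regression. \emph{Ann. Stat.} 41, 2852--2876.
\item Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. \emph{Ann. Stat.} 34, 229--253.
\item Shi, C., Chen, Z. and Wang, C. D. (2026). Factor-adjusted multiple testing for high-dimensional individual mediation effects. arXiv:2602.16497.
\item Vansteelandt, S. and Daniel, R. M. (2017). Interventional effects for mediation analysis with multiple mediators. \emph{Epidemiology} 28, 258--265.
\item Wang, R., Dai, R., Wang, J., Soh, K. M., Xu, Z., Azzam, M., Dai, H. and Zheng, C. (2025). Model-free high dimensional mediator selection with false discovery rate control. arXiv:2505.09105.
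\item Zhang, H. et al. (2016). Estimating and testing high-dimensional mediation effects in epigenetic studies. \emph{Bioinformatics} 32, 3150--3154.
\end{list}}

\section*{Appendix A: Details of the Algorithm for Gaussian Mediators}

Gaussian hypercontractivity states that a polynomial $g$ of degree at most $k$ in jointly Gaussian variables satisfies $\|g\|_4^2\le3^k\|g\|_2^2$ (Janson, 1997, Chapter 5). This gives $H=3^k$. For a standard Gaussian vector, the Hermite expansion gives $\E|\nabla g|_2^2\le k\|g\|_2^2$. A linear change of variables then gives $L=k/\lambda_{\min}(\Sigma)$.

Gaussian integration by parts shows that $b_j(\m)=(\Sigma^{-1}\m)_j$. When $\Sigma=I_p$ the monomials are orthonormal, and
\[
\mathcal K_S(\m,\m')=\sum_{2\le|A|\le k}|A\cap S|\,m_Am'_A .
\]

\section*{Appendix B: Proofs}

\subsection*{B.1: Technical Lemmas}

The first two lemmas concern a general $P_0$ and a model in $\cM(k,\rho)$, with $n\ge K$.

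\begin{lemma}\label{lem:mom}
With probability at least $1-\delta/2$, we have $|\hat\alpha_j-\alpha_j|\le\varepsilon$ and $|\hat\beta_j-\beta_j|\le\varepsilon$ for all $j$.
\end{lemma}

\begin{proof}
This is the usual median-of-means argument. The variable $M_j(1)$ has mean $\alpha_j$ and variance at most $(1+\kappa)^2\le G$. In the unexposed arm, $\E[Yb_j(\M)]=\langle f_k,b_j\rangle=\beta_j$ by (A1) and (A2). By \eqref{eq:HL}, $\|b_j\|_2^2\le L$. Hence (A3) gives $\E[Y^2b_j(\M)^2]\le4HL\le G$.

Each block mean therefore has variance at most $2GK/n=\varepsilon^2/4$. It errs by more than $\varepsilon$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-K/8}\le\delta/(4p)$. Take a union bound over the $2p$ estimates.
\end{proof}

\begin{lemma}\label{lem:U}
Condition on Steps 1--3, and suppose $S\ne\emptyset$. Put $Q=\sum_{j\in S}v_j(f_k-\hat f)^2$ and $u=u_{\hat r}$. If $Q\ge2u$, then $\PP(\hat Q\le u)\le\delta/2$. If $Q\le u/2$, then $\PP(\hat Q>u)\le\delta/2$.
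\end{lemma}

\begin{proof}
Let $g=f_k-\hat f$. For $\phi\in\cF_k$ we have $\E[R\phi(\M)]=\langle g,\phi\rangle$, so $\E\hat Q=Q$. Since $(\E R^4)^{1/4}\le4$, we also have
\begin{equation}\label{eq:R}
\E[R^2\phi(\M)^2]\le16H\|\phi\|_2^2 .
\end{equation}
By \eqref{eq:HL}, $0\le\mu_h\le L$. The form $v_j^2$ depends only on the coefficients of the $d$ interactions that involve $j$. Thus at most $\hat rd$ of the $\mu_h$ are nonzero.

Let $U=R_1R_2\mathcal K_S(\M_1,\M_2)$. Its conditional mean given the first observation is $R_1\sum_h\mu_h\langle g,\phi_h\rangle\phi_h(\M_1)$. By \eqref{eq:R}, this has second moment at most $GQ$. Applying \eqref{eq:R} to each observation in turn gives
\[
\E U^2\le16H\sum_h\mu_h^2\,\E[R_2^2\phi_h(\M_2)^2]\le G^2\hat rd .
\]
Put $w=G\sqrt{\hat rd}/n=\delta u/20$. The variance formula for a $U$-statistic of order two yields
\[
\Var(\hat Q)\le\frac{4GQ}{n}+\frac{2G^2\hat rd}{n(n-1)}\le4w(Q+w).
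\]
Now apply Chebyshev's inequality. If $Q\ge2u$, the first probability is at most $16w(Q+w)/Q^2\le0.41\delta$. If $Q\le u/2$, the second is at most $16w(u/2+w)/u^2\le0.44\delta$.
\end{proof}

In the next two lemmas, $P_0=N(0,I_p)$ and $1\le|J|\le p/2$. Put $T=[p]\setminus J$, $N=|T|$, $l=k-1$ and $B=\binom Nl$. The letters $A,A'$ range over the subsets of $T$ of size $l$. For an array of signs $\xi=(\xi_{jA})$ with rows $\xi_j$, and for $j,j'\in J$, define
\[
h_j(\m)=B^{-1/2}\sum_A\xi_{jA}m_A,\qquad
\Gamma_{jj'}=l^{-2}\,\|\nabla h_j\cdot\nabla h_{j'}\|_2^2 .
\]
Each $h_j$ depends only on $\m_T$, has mean zero, and satisfies $\|h_j\|_2=1$.

\begin{lemma}\label{lem:signs}
There is an absolute constant $C_0$ such that, if $N\ge k^2$ and the signs are independent and uniform, then with probability at least $1-2Ne^{-N/128}$,
\begin{equation}\label{eq:good}
\max_{j\in J}\sum_{j'\in J}\Gamma_{jj'}\le C_0 .
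\end{equation}
\end{lemma}

\begin{proof}
\emph{Means.} Let $I=|A\cap A'|$ for independent uniform $A,A'$. A fixed set of size $i$ lies in $A'$ with probability at most $(l/N)^i$. Expanding $x^I=\prod_{i\in A}\{1+(x-1)1_{i\in A'}\}$ gives
\[
\E x^I\le\exp\{(x-1)l^2/N\}\qquad(x\ge1).
\]

Averaging over the signs at a fixed $\m$ gives $\E_\xi|\nabla h_j|_2^4\le3(B^{-1}\sum_A|\nabla m_A|_2^2)^2$. The Gaussian mean of $|\nabla m_A|_2^2|\nabla m_{A'}|_2^2$ is at most $l^23^{|A\cap A'|}$. Hence $\E\Gamma_{jj}\le3\E3^I\le3e^2$.

For the other terms, put
\[
\Pi_{AA'}=\nabla m_A\cdot\nabla m_{A'}=\sum_{i\in A\cap A'}m_{A\setminus i}\,m_{A'\setminus i}.
\]
Then $\|\Pi_{AA'}\|_2^2\le I^23^I\le12^I-1$. This polynomial is odd in the coordinates of $A\triangle A'$ and even in the others. For fixed $A'$, the $\Pi_{AA'}$ are therefore orthogonal as $A$ varies. For $j'\ne j$ and every value of $\xi_j$, it follows that
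\[
\E[\Gamma_{jj'}\mid\xi_j]=\frac1{l^2B^2}\sum_{A,A'}\|\Pi_{AA'}\|_2^2\le\frac{e^{11l^2/N}-1}{l^2}\le\frac{e^{11}}N .
\]
Since $|J|\le N$, the sum over $j'\ne j$ has conditional mean at most $e^{11}$.

\emph{Concentration.} A convex $\sigma$-Lipschitz function $F$ of independent signs satisfies $\PP(F>\E F+1)\le e^{-1/(8\sigma^2)}$ (Boucheron et al., 2013, Theorem 6.10). Extend the definitions of $h_j$ and $\Gamma_{jj'}$ to real arrays. Then $\Gamma_{jj}^{1/4}$ is a seminorm of $\xi_j$. By the triangle inequality and hypercontractivity,
\[
\Gamma_{jj}^{1/2}\le\frac1l\sum_{i\in T}\|\partial_ih_j\|_4^2\le\frac{3^{l-1}|\xi_j|_2^2}{B}\le\frac{|\xi_j|_2^2}{N}.
\]
The last step holds because $N\ge k^2\ge4l$, so that $\binom N{i+1}\ge3\binom Ni$ for $i<l$. Thus $\Gamma_{jj}^{1/4}\le(3e^2)^{1/4}+1\le4$, except with probability at most $e^{-N/8}$.

Fix such a row $\xi_j$. The function $(\sum_{j'\ne j}\Gamma_{jj'})^{1/2}$ is a seminorm of the other rows. It is $(4/\sqrt N)$-Lipschitz, because $\Gamma_{jj'}\le\Gamma_{jj}^{1/2}\Gamma_{j'j'}^{1/2}\le16|\xi_{j'}|_2^2/N$. It is therefore at most $e^{11/2}+1$, except with probability at most $e^{-N/128}$. A union bound over $j$ finishes the proof.
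\end{proof}

\begin{lemma}[Cross-world coupling]\label{lem:flow}
There are an absolute constant $c_1>0$ and a number $c_*\ge c_1\kappa$, depending only on $\kappa$, with the following property. For every $\alpha\in\R^p$ and every sign array satisfying \eqref{eq:good}, some coupling of $\M(0)\sim N(0,I_p)$ and $\M(1)\sim N(\alpha,I_p)$ satisfies (A4) and
\[
\E[D_j\,h_j(\M(0))]=c_*\qquad\text{for all }j\in J .
\]
\end{lemma}

\begin{proof}
Define a vector field $V$ on $\R^p$ by
\[
V_j=h_j\quad(j\in J),\qquad V_i=-\frac1l\sum_{j\in J}m_j\,\partial_ih_j\quad(i\in T).
\]
No component depends on its own coordinate, so $V$ has zero divergence. Each $h_j$ is homogeneous of degree $l$, so Euler's identity gives $\m\cdot V(\m)=0$. The flow of $V$ thus stays on spheres, exists for all time, and preserves Lebesgue measure. It therefore preserves $N(0,I_p)$.

Let $\Z^t$ be the flow started at $\Z^0=\M(0)$. For any polynomial $\phi$, stationarity and Minkowski's inequality give
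\begin{equation}\label{eq:speed}
\E\{\phi(\Z^t)-\phi(\Z^0)\}^2\le t^2\|V\cdot\nabla\phi\|_2^2 .
\end{equation}
Since the coordinates in $J$ are independent of one another and of those in $T$,
\[
\|V_j\|_2^2=1,\qquad \|V_i\|_2^2=\frac{|J|}{lN}\le1,\qquad
\|V\cdot\nabla h_j\|_2^2=\sum_{j'\in J}\Gamma_{jj'}\le C_0
\]
for $j\in J$ and $i\in T$. By \eqref{eq:speed}, every coordinate moves by at most $t$ in $L^2$, and
\[
1-C_0t^2/2\le\E[h_j(\Z^t)h_j(\Z^0)]\le1 .
\]

Put $\tau=\kappa/(2+2\sqrt{C_0})$ and $c_*=\tau(1-C_0\tau^2/6)$. Since $\kappa\le2$, we have $c_*\ge5\tau/6$. For $j\in J$, use $Z_j^\tau=Z_j^0+\int_0^\tau h_j(\Z^t)\,dt$ and $\E[Z_j^0h_j(\Z^0)]=0$ to obtain
\[
\omega_j:=\E[Z_j^\tau\,h_j(\Z^0)]\in[c_*,\tau].
\]

It remains to make these covariances exactly equal. Let $\lambda_j=c_*/\omega_j$ for $j\in J$ and $\lambda_j=1$ for $j\in T$. With an independent $\Z'\sim N(0,I_p)$, set
\[
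M_j(1)=\alpha_j+\lambda_jZ_j^\tau+(1-\lambda_j^2)^{1/2}Z_j' .
\]
Then $\M(1)\sim N(\alpha,I_p)$, and $\E[D_jh_j(\M(0))]=\lambda_j\omega_j=c_*$ for $j\in J$. Finally, $0\le1-\lambda_j\le C_0\tau^2/6$. Hence, for every $j\in[p]$,
\[
\Var(D_j)^{1/2}\le\tau+\sqrt{2(1-\lambda_j)}\le\tau(1+\sqrt{C_0})\le\kappa. \qedhere
\]
\end{proof}

\subsection*{B.2: Proof of Theorem \ref{thm:fdr}}

\begin{proof}
We may suppose $n\ge K$. Work on the event of Lemma \ref{lem:mom}, and let $j\in S$. Since $W_j>0$, we have $\ell_j>0$. Thus $\hat\alpha_j\hat\beta_j$ has the sign of $\alpha_j\beta_j$, and $\ell_j\le|\alpha_j\beta_j|$.

If reporting $j$ would be an error, then $|\theta_j-\alpha_j\beta_j|\ge|\alpha_j\beta_j|$. By \eqref{eq:sens}, $\ell_j\le\kappa v_j(f)$. Hence
\[
t_{\hat r}\le W_j\le v_j(f)-v_j(\hat f)\le v_j(f_k-\hat f)+v_j(f-f_k).
\]
Squaring and summing shows that the number of such $j$ is at most $(2Q+2\rho)/t_{\hat r}^2$.

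If $Q\le2u_{\hat r}$, this number is at most $\gamma\hat r$. If $Q>2u_{\hat r}$, Lemma \ref{lem:U} shows that $S$ is reported with conditional probability at most $\delta/2$. So the proportion of errors exceeds $\gamma$ with probability at most $\delta$. Its mean is at most $\gamma+\delta=q$.
\end{proof}

\subsection*{B.3: Proof of Theorem \ref{thm:power}}

\begin{proof}
Let $g=f-\hat f$. Work on the event of Lemma \ref{lem:mom} and the event $\sum_jv_j(g)^2\le\eta u_s/2$. Neither depends on the second fold.

If $\alpha_j\beta_j=0$, then $\ell_j=0$ and $j$ is not selected. For $j\in S_0$ we have $\ell_j\ge|\alpha_j\beta_j|/4$, and so
\[
W_j\ge v_j(f)+3t_s-v_j(\hat f)\ge3t_s-v_j(g).
\]
Since $t_s^2\ge4u_s/s$, at most $\eta s$ indices have $v_j(g)>t_s$. Remove them from $S_0$, leaving a set $S_1$ of size $r\ge s/2$. On $S_1$ we have $W_j\ge2t_s\ge t_r$. Hence $\hat r\ge r$ and $S_1\subset S$.

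Finally, $Q\le u_s/4\le u_{\hat r}/2$. By Lemma \ref{lem:U}, $S$ is reported with conditional probability at least $1-\delta/2$.
\end{proof}

\subsection*{B.4: Proof of Theorem \ref{thm:lower}}

\begin{proof}
The hypotheses give $N\ge p/2\ge k^2\log n$ and $B\ge d_0$. Below, $C$ denotes an absolute constant that may change from line to line. Put
\[
a_j=\zeta_j/c_*,\qquad g_\xi(\m)=\sum_{j\in J}a_jm_jh_j(\m),\qquad g_\xi^\circ=g_\xi1\{|g_\xi|\le1/8\}.
\]
Then $\|g_\xi\|_2=|a|_2\le c/(c_1\log n)$, which is at most $1$ for small $c$.

\emph{Step 1: choice of the signs.} Let $r=\lceil\log n\rceil\ge2$. For independent uniform signs, Khintchine's inequality gives
\[
\E_\xi\,g_\xi(\m)^{2r}\le(2r)^r\Big(\sum_{j\in J}a_j^2m_j^2\Big)^r\Big(B^{-1}\sum_Am_A^2\Big)^r .
\]
The last two factors are independent under $P_0$. By Minkowski's inequality, the first has mean at most $(2r|a|_2^2)^r$. By Maclaurin's inequality, $B^{-1}\sum_Am_A^2\le(|\m_T|_2^2/N)^l$. So the second has mean at most
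\[
\prod_{i=0}^{lr-1}(1+2i/N)\le e^{l^2r^2/N}\le e^{2r}.
\]
For small enough $c$, it follows that
\[
\E_\xi\|g_\xi-g_\xi^\circ\|_4^4\le8^{2r}\,\E_\xi\|g_\xi\|_{2r}^{2r}\le\big(256e^2r^2|a|_2^2\big)^r\le n^{-9}.
\]
Let $\mathcal G$ be the set of sign arrays that satisfy \eqref{eq:good} and $\|g_\xi-g_\xi^\circ\|_4\le n^{-2}$. By Lemma \ref{lem:signs} and Markov's inequality, $\mathcal G$ has probability at least $1/2$ once $n$ exceeds an absolute constant. For $\xi\in\mathcal G$,
\begin{equation}\label{eq:tail}
P_0(|g_\xi|>1/8)\le8^4n^{-8}.
\end{equation}

\emph{Step 2: the models.} For $\xi\in\mathcal G$, couple the mediators as in Lemma \ref{lem:flow}. Keep $Y(1,\m)$ as in \eqref{eq:lin}. Let $\varphi$ be the standard normal density and $\psi(y)=\sqrt{\pi/2}\,\sign(y)$. Let $F_\m$ be the distribution function with density
\[
\varphi(y)\{1+g_\xi(\m)\psi(y)\}\ \text{ if }|g_\xi(\m)|\le1/8,\qquad
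\varphi(y-g_\xi(\m))\ \text{ otherwise}.
\]
In both cases its mean is $g_\xi(\m)$. Set $Y(0,\m)=\beta^\top\m+F_\m^{-1}(U)$, where $U$ is uniform and independent of the mediators. Then (A1) and (A2) hold with $f=\beta^\top\m+g_\xi\in\cF_k$ and $\rho=0$.

To check (A3), note that the outcome in the linear model is centered Gaussian with fourth moment at most $12$. The region $|g_\xi|\le1/8$ contributes at most $12(1+\sqrt{\pi/2}/8)<14$ to $\E Y^4$. The other region contributes at most $Cn^{-4}$, by \eqref{eq:tail}, the Cauchy--Schwarz inequality and the definition of $\mathcal G$. So the model lies in $\cM(k,0)$ for large $n$.

Every monomial of $g_\xi$ has degree $k\ge2$. Hence the path-b coefficients are still $\beta$, and $\E\|\nabla^2f\|_F^2=k(k-1)|a|_2^2$. For $j\in J$ we have $\partial_jf=\beta_j+a_jh_j$, so
\[
\theta_j=\alpha_j\beta_j+a_jc_*=\alpha_j\beta_j+\zeta_j .
\]
This proves (i) and (ii).

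\emph{Step 3: total variation.} Put $\Lambda=n|\zeta|_4^2/(\kappa^2\sqrt{d_0})$. We may suppose $\Lambda\le1$. The exposed arm has the same law in all the models.

For comparison, replace $g_\xi$ by $g_\xi^\circ$ in the definition of $F_\m$. By \eqref{eq:tail}, this changes the law of the sample by at most $Cn^{-7}$ in total variation. The modified law has likelihood ratio
\[
\prod_{i=1}^{2n}\big\{1+g_\xi^\circ(\M_i)\,\psi(Y_i-\beta^\top\M_i)\big\}
\]
with respect to the linear model. Let $\xi'$ be an independent copy of $\xi$. The average of the modified laws over $\mathcal G$ has chi-square divergence
\[
\chi^2=\E\Big[\big(1+\tfrac\pi2\langle g_\xi^\circ,g_{\xi'}^\circ\rangle\big)^{2n}-1\ \Big|\ \xi,\xi'\in\mathcal G\Big].
\]
On $\mathcal G\times\mathcal G$, truncation changes the inner product by at most $2n^{-2}$. Therefore
\[
\chi^2\le4\,\E\big(e^{\Xi+2\pi/n}-1\big)_+,\qquad
\Xi=\pi n\langle g_\xi,g_{\xi'}\rangle=\frac{\pi n}{B}\sum_{j\in J}\sum_Aa_j^2\,\xi_{jA}\xi'_{jA},
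\]
where the expectation is now unconditional.

The variable $\Xi$ is a weighted sum of independent uniform signs. It is sub-Gaussian with variance parameter $\pi^2n^2|a|_4^4/B\le C\Lambda^2$. The bound $(e^x-1)_+\le|x|e^{|x|}$ and the Cauchy--Schwarz inequality give $\chi^2\le C(\Lambda+1/n)$. Since total variation is at most $\sqrt{\chi^2}/2$, part (iii) follows.
\end{proof}

\subsection*{B.5: Proofs of the Corollaries}

\begin{proof}[Proof of Corollary \ref{cor:order}]
(a) Let $S_0$ be the set of mediators. Since $|\alpha_j|,|\beta_j|\le1$, both are at least $\vartheta$ on $S_0$. Also $v_j(f)=0$ for all $j$, and $t_s^2=80G\sqrt{d/s}/(\gamma\delta n)$ with $G=16k3^k$. For large $C'$ we have $n\ge K$, $4\varepsilon\le\vartheta$ and $12\kappa t_s\le\vartheta$. Apply Theorem \ref{thm:power} with $\eta=0$.

(b) Apply Theorem \ref{thm:lower} with $J=S_0$ and $\zeta_j=-\alpha_j\beta_j$. Here $|\zeta|_2=\sqrt s\,\vartheta$ and $|\zeta|_4^2=\sqrt s\,\vartheta^2$, while $d_0$ has order $p^{k-1}$. Thus $\Delta\to0$. Write
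\[
1\{\hat S\ne\emptyset\}=\frac{|\hat S\cap J|}{|\hat S|\vee1}+\frac{|\hat S\setminus J|}{|\hat S|\vee1}.
\]
In every member of the family, all indices in $J$ are null, so the first term has mean at most $q$. Its mean in the linear model is therefore at most $q+\Delta$. The second term is the false discovery proportion in the linear model, and it has mean at most $q$.

(c) For $j\notin S_0$ the claim is the level condition. For $j\in S_0$, apply Theorem \ref{thm:lower} with $J=\{j\}$ and $\zeta_j=-\alpha_j\beta_j$. The power is at most $q+\Delta$, and $\Delta\to0$ uniformly in $j$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:smooth}]
(a) Write $f=\sum_{A\subset[p]}f_Am_A$. The monomials are orthonormal, so $\E\nabla(f-f_k)=0$ and
\[
\sum_j\|\partial_j(f-f_k)\|_2^2=\sum_{|A|>k}|A|f_A^2\le\frac1k\sum_A|A|(|A|-1)f_A^2=\frac1k\E\|\nabla^2f\|_F^2 .
\]
Thus $\cM_{\rm sm}\subset\cM(k,1/k)$, and Theorem \ref{thm:fdr} applies. Take an integer $k\ge\max\{2,576\kappa^2/(\gamma\alpha_0^2)\}$. For large $C'$ and $n\ge C'p^k$, we have $n\ge K$, $4u_s\le2/k$ and $4\varepsilon\le\alpha_0\wedge s^{-1/2}$. Then $t_s^2\le4/(k\gamma s)$, so $12\kappa t_s\le\alpha_0/\sqrt s$. Apply Theorem \ref{thm:power} with $\eta=0$.

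(b) A test may ignore observations, so it suffices to take $n=\lfloor\exp(p^{1/3}/2)\rfloor$. For $j\le s$, apply Theorem \ref{thm:lower} with $k=\lfloor p^{1/3}\rfloor$, $J=\{j\}$ and $\zeta_j=-\alpha_0/\sqrt s$. Its hypotheses hold for large $p$. The bound in (ii) is $O(p^{-1/3})$, so the family lies in $\cM_{\rm sm}$. Finally, $d_0\ge(p^{2/3}/2)^{k-1}$, so $n/\sqrt{d_0}\to0$ and $\Delta\to0$.
\end{proof}

\end{document}
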